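# Exact Information Elicitation from Rowdy Crowds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rowdy crowd contains rational agents and colluding adversaries. Known detail-free peer prediction mechanisms for such crowds are $\epsilon$-informed truthful, where $\epsilon$ bounds the adversaries' influence on payments. We ask whether $\epsilon$ can be zero.

We answer this in the symmetric Dawid–Skene model with an unknown prior. Call a mechanism *exact* if no attack changes the expected truthful payment at all, no unilateral deviation or symmetric profile pays more, and uninformed play pays strictly less. Against $t\ge 2$ adversaries, an exact mechanism with finitely many tasks exists if and only if at least three agents are rational, however large $t$ is. Every exact mechanism needs at least $t$ tasks. For square confusion matrices and a small constant fraction of adversaries, $O(t)$ tasks suffice. The comparison with symmetric profiles cannot be extended to all profiles, even with a known prior.

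**KEYWORDS:** peer prediction, adversarial agents, unbiased estimation

## 1 INTRODUCTION

Peer prediction pays a worker by comparing her reports with those of other workers. This removes the need for ground truth, but it gives the other workers control over her income. A group that ignores its own payments can use that control to reward its friends, punish its rivals, or make careful work unprofitable.

Schoenebeck, Yu, and Zhang [15] model this threat with *rowdy crowds*. They estimate mutual information by robust learning and use the estimate as a payment. In the symmetric Dawid–Skene model, their mechanism tolerates an adversarial fraction of at most $1/2700$. The adversaries' influence $\epsilon$ tends to zero as the numbers of agents and tasks grow.

A robust estimate always has some error. However, a risk-neutral agent cares only about its bias, and bias can sometimes be cancelled. Suppose that three agents answer one question and agent 0 is paid
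$$\mathbf 1[x_0=x_1]+\mathbf 1[x_0=x_2]-\mathbf 1[x_1=x_2].$$
If agent 2 is adversarial and the others are truthful, the last two terms cancel in expectation. The same happens if agent 1 is the adversary. Neither can move agent 0's expected payment, although the rule knows nothing about the prior.

Is this an accident of having one adversary? Can a mechanism that does not know the prior cancel a large coalition exactly, while still rewarding truthful reports?

**Our Contributions.** We call a mechanism *exact* if it meets the definition of [15] with $\epsilon=0$, where the clause that truth-telling is the best-paid profile ranges over symmetric profiles. The same restriction appears in [15, Theorem 5.3]. For $n$ agents, of whom $t\ge2$ may be adversarial, we prove the following.

- **Three rational agents suffice** (Theorem 5.1). If $t\le n-3$, there is an exact mechanism with finitely many tasks and payments in $[0,1]$. Its truthful payment approximates the mutual information between two agents' signals as closely as desired. Every deviation other than a relabeling is strictly unprofitable.
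- **Two do not** (Theorem 5.2). If $t\ge n-2$, no exact mechanism exists, with any number of tasks.
- **The restriction on profiles is necessary** (Theorem 5.3). Without it, $\epsilon=0$ is impossible even for a known prior. Our mechanism can satisfy the unrestricted clause with any $\epsilon>0$ while remaining exact.
- **Exactness costs $\Theta(t)$ tasks** (Theorems 6.1 and 6.2). The lower bound is $t$. An explicit mechanism matches it up to a constant when signals and labels are equally numerous and $t/n$ is a small constant.

The main tool is an algebraic replacement for robust learning (Sect. 4). Up to one fixed factor, every polynomial in the moments of the prior has an estimator that stays exactly unbiased when all but two of the paid agent's peers are corrupted.

### 1.1 Related Work

Multi-task peer prediction begins with Dasgupta and Ghosh [5]. Informed truthfulness is due to Shnayder et al. [16], and mutual information payments to Kong and Schoenebeck [13]. Without adversaries, Kong [10, 11] obtains exact detail-free guarantees by estimating polynomials without bias. We use that idea and her determinant payment. Aznag et al. [3] and Kong [12] study its limits for two agents by algebraic methods.

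Zhang and Schoenebeck [18] study task-dependent strategies. Frongillo [7] shows that a peer using one destroys the dominant and informed truthfulness of the determinant mechanism. Zhao, Chen, and Zhou [19] withstand a small Byzantine fraction by making the incentive margin exceed its influence. These works do not remove the adversary's influence on payments. To our knowledge, no earlier detail-free mechanism does so against a coalition.

Exactness implies the $t$-immunity of Abraham et al. [1], and it is analogous to the resilience of Chor et al. [4]. Steinhardt, Valiant, and Charikar [17] overcome a dishonest majority using a trusted rater, a role that the paid agent plays here. Our proofs also use the moment operators of spectral learning [2] and the standard criterion for a closed immersion [8, II.7]. Our cancellations resemble higher-order Neyman orthogonality [14].

## 2 MODEL

There are $n$ agents, numbered $0,\dots,N$ with $N=n-1$, and $m$ tasks. Signals lie in a set $\mathcal X$ of size $d$, and labels lie in $[K]$, where $2\le K\le d$.

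A prior in the symmetric Dawid–Skene model [6] is a pair $\theta=(w,\Gamma)$. Each task $s$ independently receives a label $Y_s\sim w$. Given the labels, all signals are independent, and those on task $s$ have law $\Gamma_{Y_s}\in\mathbb R^d$. The vectors $\Gamma_y$ are the columns of $\Gamma$. We write $\mathrm{MI}(\theta)$ for the total variation distance between the joint law of two agents' signals on a task and the product of its marginals.

A prior is *regular* if $w$ and $\Gamma$ have positive entries, the $\Gamma_y$ are linearly independent, and distinct signals give distinct posteriors on the label. The last condition is automatic when $K=d$. The mechanism knows only a compact set $\Theta$ of regular priors, which may be arbitrarily large. We call $\Theta$ *rich* if it has nonempty interior in the parameter space.

### 2.1 Model for Rowdy Crowds

We follow [15]. An adversary controls an unknown set $\mathcal A$ of at most $t$ agents. It sees their signals on all tasks and chooses their reports jointly, in any way. Our positive results also allow it to see the labels.

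Each rational agent applies a column-stochastic $d\times d$ matrix $\sigma$ independently to each signal. Truth-telling is $\sigma=I$, and $\sigma$ is *uninformed* if its columns are equal. We put $\sigma\theta=(w,\sigma\Gamma)$ and
$$\delta(\sigma)=\min_\pi\|\sigma-\pi\|_1\le 2d,$$
where $\pi$ ranges over permutation matrices and the norm is entrywise.

### 2.2 Mechanism Design

A mechanism maps the reports to payments. Let $u_i$ be agent $i$'s expected payment.

**Definition 2.1.** A mechanism is *exact* for $(\Theta,t)$ if for each $\theta\in\Theta$ and each agent $i$ there is a number $u^*$ such that, for every $\mathcal A\not\ni i$ and every adversarial strategy:

- **(E1)** if the rational agents are truthful, then $u_i=u^*$;
- **(E2)** if $i$ alone switches to $\sigma$, or all rational agents switch to $\sigma$, then $u_i\le u^*$;
- **(E3)** if all rational agents use uninformed strategies, possibly different ones, then $u_i<u^*$.

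It is *strict* if (E2) holds with $u_i\le u^*-c\,\delta(\sigma)$ for some $c>0$.

The definition of $\epsilon$-informed truthfulness [15, Definition 2.2] compares truth-telling under one attack with any rational profile under another. At $\epsilon=0$, it is therefore (E1)–(E3) with (E2) extended to all rational profiles.

From now on we consider the payment of agent 0 and call the other agents *peers*. The other payments are defined symmetrically.

## 3 PRELIMINARY: UNBIASED ESTIMATION

Let $F$ be a polynomial of degree $r\le m$ in the probabilities $(P(z))_{z\in\Omega}$ of a finite set. Let $\|F\|$ be the sum of its absolute coefficients. The U-statistic $\widehat F(Z_1,\dots,Z_m)$ [9] replaces each monomial $\prod_iP(z_i)$ by the average of $\prod_i\mathbf 1[Z_{s_i}=z_i]$ over tuples of distinct indices.

**Lemma 3.1.**

1. If the $Z_s$ are i.i.d. from $P$, then $\mathbb E\widehat F=F(P)$.
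2. For any sample with empirical law $\tilde P$, we have $|\widehat F-F(\tilde P)|\le r^2\|F\|/m$.
3. If each $Z_s$ is obtained by passing a fixed $Z'_s$ independently through a channel $L$, then $\mathbb E\widehat F(Z)=\widehat{F\circ L}(Z')$.

*Proof.* Parts 1 and 3 follow monomial by monomial from independence. For part 2, $F(\tilde P)$ is the same average taken over all tuples, and at most an $r^2/m$ fraction of these repeat an index. ∎

We also need a measure of the information that a strategy loses. Let $\kappa(\sigma)=\max_{x\ne x'}\sum_z\sigma(z|x)\sigma(z|x')$.

**Lemma 3.2.** $\kappa(\sigma)\ge\delta(\sigma)/(2d^3)$ and $|\det\sigma|\le1-\kappa(\sigma)$.

*Proof.* Let $\pi(x)$ be a most likely report on signal $x$. If $\pi$ is not injective, then $\kappa\ge d^{-2}$. Otherwise $\sigma(\pi(x)|x')\le d\kappa$ for all $x\ne x'$, so $\|\sigma-\pi\|_1\le2d^3\kappa$. Finally, $|\det\sigma|$ is at most the permanent of $\sigma$. This is the probability that independent reports on the $d$ signals are all distinct. ∎

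## 4 META ALGORITHM

The joint law of the reports on one task is a tensor $P$ with one slot per agent. The *mass* of a vector or tensor is the sum of its entries. We want a polynomial in $P$ that computes a function of the third moment
$$\mu(\theta)=\sum_yw_y\Gamma_y^{\otimes3},$$
whichever two peers are rational and whatever the others do.

A *witness* is a pair $(j,\pi)$ of a peer and a permutation matrix. A *scenario* $R=\{(j,\pi),(k,\pi')\}$ consists of two witnesses with $j\ne k$. Define
$$P_R=\sum_{y=1}^K g_y^{(0)}\otimes(\pi h_y)^{(j)}\otimes(\pi'h_y)^{(k)}\otimes\nu_y,\qquad \mu_R=\sum_{y=1}^Kw_y\,g_y^{\otimes3}.\tag{1}$$
Superscripts indicate slots. The variables $g_y,h_y$ are vectors of mass one. The variable $\nu_y$ is an arbitrary tensor on the other $n-3$ slots, and $w_y$ is its mass. Let $\mathfrak d$ be the ideal generated by the entries of all $g_y-h_y$.

**Definition 4.1.** A polynomial $U(P)$ *reads* a polynomial $f(\mu)$ if $U(P_R)-f(\mu_R)\in\mathfrak d^2$ for every scenario $R$.

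Thus $U$ returns $f$ exactly when two peers use agent 0's channel up to relabeling. If her channel differs slightly from theirs, $U$ returns the value of $f$ at *her* channel, up to a second-order error. The first property gives (E1), and the second controls small deviations. Reading is preserved by sums and products.

**Theorem 4.2.** For every $n\ge3$ there is a real polynomial $\Delta(\mu)\ge0$ such that, for every real polynomial $f$, some real polynomial reads $\Delta f$. Moreover, $\Delta$ is invariant under relabeling signals, and $\Delta(\mu(\theta))>0$ for every regular $\theta$.

The proof is in Appendix A. The idea is to form, from $\mu$, a matrix $\Lambda$ with eigenvectors $g_y$. Applying $\Lambda$ in slot 0 has the same effect as applying it in the slot of a rational peer. Hence a product of differences $\Lambda_0-\Lambda_j$ annihilates $P$ as soon as one of its peers is rational. We show that $P$ determines $\mu$, and that this equation makes it do so even infinitesimally. The Nullstellensatz then turns uniqueness into a polynomial formula.

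To handle large deviations, we need to know that the adversary cannot make a deviating agent look better informed than she is. For probability tensors $\nu_y$ and two peers $j,k$, write
$$P(\theta,\sigma,\nu)=\sum_yw_y\,(\sigma\Gamma_y)^{(0)}\otimes\Gamma_y^{(j)}\otimes\Gamma_y^{(k)}\otimes\nu_y .$$

**Lemma 4.3.** There is a polynomial $\Pi$ that reads $0$, takes values in $[0,1]$ on probability tensors, and has the following property. For every probability tensor $P^*$ with $\Pi(P^*)=0$, there is a probability tensor $\mu^*$ such that $U(P^*)=f(\mu^*)$ whenever $U$ reads $f$. If $\Delta(\mu^*)\ne0$, then:

1. slot 0 is not independent of the other slots under $P^*$;
2. if $P^*=P(\theta,\sigma,\nu)$ with $\theta$ regular, then $\mu^*=\mu(\sigma\theta)$.

## 5 PEER PREDICTION WITH THREE RATIONAL AGENTS

### 5.1 The Mechanism

Let $\varphi:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\varphi(z)=0$ exactly when $z=0$.

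**Theorem 5.1.** For every $n\ge3$, every $\Theta$ and every $\eta>0$, there is $m_0$ such that for all $m\ge m_0$, Mechanism 1 is strict and exact for $(\Theta,n-3)$. Its payments lie in $[0,1]$, and $|u^*-\varphi(\mathrm{MI}(\theta))|\le\eta$. An uninformed agent earns at most $\eta$ in expectation, whatever the others do.

> **MECHANISM 1: Exact payment for agent 0**
>
> **Input:** The report vectors $Z_1,\dots,Z_m\in\mathcal X^n$.
>
> 1. Fix a polynomial multiple $G$ of $\Delta$ that approximates a smoothed mutual information.
> 2. Fix a polynomial $U$ that reads $G$.
> 3. Set $W=\psi\big(U\cdot(1-\Pi)^r\big)$, where $r$ is large and $\psi$ is an increasing polynomial close to $\varphi$.
>
> **Output:** $\widehat W(Z_1,\dots,Z_m)$.

Appendix B specifies these choices and proves the theorem. The approximations affect which function of the prior is paid, but they give the adversary no influence over it.

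With $\varphi(z)=z$, the mechanism approximately pays mutual information. If instead $\varphi=1$ on $[\min_\Theta\mathrm{MI},1]$, then $u^*\ge1-\eta$, and no profile can pay more than $u^*+\eta$. The mechanism is then both exact and $\eta$-informed truthful in the unrestricted sense of [15].

### 5.2 Limits of Exactness

**Theorem 5.2.** If $\Theta$ is rich, $t\ge2$, and $n-t\in\{1,2\}$, then no mechanism is exact for $(\Theta,t)$.

Together, Theorems 5.1 and 5.2 show that **for rich $\Theta$ and $t\ge2$, an exact mechanism exists if and only if $n-t\ge3$.**

Intuitively, two rational agents reveal only the second moment of the prior. Exactness also forces the payment to be flat wherever two labels merge. No useful polynomial in the second moment has that property.

**Theorem 5.3.** If $2\le t<n$, then no mechanism is $0$-informed truthful in the unrestricted sense, even for a single known regular prior.

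Both proofs are in Appendix C.

## 6 PEER PREDICTION WITH FEW TASKS

For fixed $\epsilon>0$, the number of tasks in [15] need not grow with the crowd. At $\epsilon=0$, it must grow with the number of adversaries.

**Theorem 6.1.** If $\Theta$ is rich, every mechanism that is exact for $(\Theta,t)$ has $m\ge t$.

**Theorem 6.2.** Let $K=d$. For every $\Theta$ there is $C$ such that, for all $t\ge1$, $n\ge Ct$ and $m\ge Ct$, Mechanism 2 is strict and exact for $(\Theta,t)$.

The proofs are in Appendices C and D.

### 6.1 Mechanism Details

Mechanism 2 uses the peers to test whether the labels repeat with period $K$. When they do, agent 0's own reports give many samples from each column of her channel. These samples are used to cancel the adversary's effect on the test.

Choose $\rho\in(0,1)$ such that, on $\Theta$, both $\det(\Gamma)^2\ge\rho$ and $\|\pi\Gamma-\Gamma\|_2^2/(2K)\ge\rho$ for all permutations $\pi\ne I$. Put $L=2Kt+1$. For a constant $b>0$, define
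$$h_b(z)=\sum_{i=L}^{k}\binom ki z^i(1-z)^{k-i}.$$
This polynomial is divisible by $z^L$ and increases on $[0,1]$. For complex $z$ with $|1-z|\le1-\rho/2$,
$$|1-h_b(z)|\le(2ek/L)^L(1-\rho/2)^{k-L}\le e^{-bt},\tag{2}$$
where we take $k$ to be a sufficiently large constant multiple of $t$.

Appendix D chooses constants $b',b$ and a weight $\lambda>0$. Let $\ell=2\deg h_{b'}$. We use $m=K(\ell+2)$ tasks and ignore any others. The *class* of task $s$ is $s \bmod K$, and *window* $s$ consists of tasks $s,\dots,s+K-1$.

Introduce vector variables $q=(q_1,\dots,q_K)$, one for each class, and $p_1,\dots,p_m$, one for each task. Let $p^{(s)}$ list the variables of window $s$ in order of class. The operator $T_s$ expands a polynomial in powers of $q-p^{(s)}$ and keeps the terms of degree at most $t$ in each vector $q_y-p^{(s)}_y$. It is linear over polynomials in $p$.

> **MECHANISM 2: Exact payment from $O(t)$ tasks**
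>
> **Input:** All reports on $m$ tasks.
>
> 1. Set $H(q)=h_b(\det(q)^2)$ and $F_0=1$. For $s=1,\dots,m-K+1$, set $F_s=T_s(F_{s-1}\cdot T_sH)$.
> 2. Set $Q=h_{b'}\big(\|q-p^{(1)}\|_2^2/(2K)\big)\prod_sH(p^{(s)})$ and $\Psi=F_{m-K+1}-\lambda Q$.
> 3. Estimate each monomial of $\Psi$ as follows. Replace its factors $q_y(x)$ by indicators that agent 0 reports $x$ on distinct tasks of class $y$, chosen among the last $K\ell$ tasks. Replace its monomial in $p_s$ by the U-statistic of the $N$ peers' reports on task $s$. Call the result $\widetilde\Psi$.
> 4. Let the columns of $E_1$ and $E_2$ be the indicator vectors of agent 0's reports on tasks $1,\dots,K$ and $K+1,\dots,2K$, respectively.
>
> **Output:** $\det(E_1)\det(E_2)\,\widetilde\Psi$.

## 7 CONCLUSION AND FUTURE WORK

The influence of adversaries on expected truthful payments can be removed completely without knowing the prior. Against a coalition of size $t\ge2$, this requires three rational agents and at least $t$ tasks.

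Our two constructions have different weaknesses. Mechanism 1 has optimal tolerance and bounded payments, but we give no explicit bound on $m_0$. Mechanism 2 uses the optimal order of tasks, but its realized payments can be exponentially larger than their mean. We leave open whether one mechanism can have all these advantages. It would also be interesting to treat agents with different confusion matrices.

## A PROOFS FOR THE META ALGORITHM

### A.1 Algebraic Setup

For each scenario $R$, let $S_R$ be the ring of complex polynomials in the variables of (1), modulo $\mathfrak d^2$. Regard $P=(P_R)_R$ and $\mu=(\mu_R)_R$ as tensors with entries in $\prod_RS_R$. Let $A$ be the subalgebra generated by the entries of $P$, and let $B$ be the subalgebra generated by the entries of $P$ and $\mu$. Then $U$ reads $f$ exactly when $U(P)=f(\mu)$ in $B$. Our goal is to find $\Delta$ with $\Delta B\subseteq A$.

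For a witness $a=(j,\pi)$, let $\tau_a$ be the linear map that sends $u^{(0)}\otimes(\pi v)^{(j)}$ to $v^{(0)}\otimes(\pi u)^{(j)}$ and leaves the other slots alone. Let $\operatorname{mar}_R(P)$ be the marginal of $P$ on slot 0 and the two slots of $R$, with the two permutations undone. In $S_R/\mathfrak d$,
$$\tau_aP=P\quad(a\in R),\qquad\mu=\operatorname{mar}_R(P).\tag{3}$$
Each entry $\mu_x$ is therefore a root of the monic polynomial $\prod_R(z-\operatorname{mar}_R(P)_x)^2$ over $A$. Hence $B$ is a finitely generated $A$-module.

A *point* is a $\mathbb C$-algebra homomorphism $\beta:B\to\mathbb C$. The kernels of the maps $B\to S_R/\mathfrak d$ have a product whose square is zero. The prime ideal $\ker\beta$ thus contains one of them. We then say that $\beta$ *lies on* $R$. Every identity between $P$ and $\mu$ that is valid in $S_R/\mathfrak d$ holds at such a point.

Let $M_1$ and $M_2$ be the marginals of $\mu$ on its first slot and its first two slots. In $B$, $M_1$ is also the slot-0 marginal of $P$.

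A *chart* is a pair $c=(\mathcal I,\xi)$ of a $K$-subset $\mathcal I\subseteq\mathcal X$ and a vector $\xi\in\mathbb R^d$. Let $M_2^-$ be the inverse of the principal submatrix $M_2[\mathcal I]$, padded with zeros to size $d\times d$. Define
$$\Lambda^x=\mu(\cdot,\cdot,x)M_2^-,\qquad\Lambda=\sum_x\xi_x\Lambda^x .$$
Let $\chi(z)$ be the polynomial part of $\det(z-\Lambda)/z^{d-K}$, and put
$$\Delta_c=(\det M_2[\mathcal I])^{e}\;\chi(0)\operatorname{disc}(\chi)\prod_{x\ne x'}\big((M_2\xi)_x-(M_2\xi)_{x'}\big).$$
Here $e$ is large enough to make $\Delta_c$ a polynomial in $\mu$ divisible by $\det M_2[\mathcal I]$.

Suppose that $\mu=\sum_yw_yg_y^{\otimes3}$, the $g_y$ have mass one, and $M_2[\mathcal I]$ is invertible. Let $g$ be the matrix with columns $g_y$, and let $g^+$ be its left inverse supported on $\mathcal I$. Direct substitution gives $\Lambda^x=g\operatorname{diag}(g_y(x))_y\,g^+$. Hence $\Lambda g_y=(\xi\cdot g_y)g_y$ and $\chi(z)=\prod_y(z-\xi\cdot g_y)$. It follows that these identities hold in $B[1/\Delta_c]$:
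$$\begin{gathered}\det(z-\Lambda)=z^{d-K}\chi(z),\qquad\Lambda^x\Lambda=\Lambda\Lambda^x,\qquad\mathbf 1^\top\Lambda^x\Lambda=e_x^\top\Lambda,\\ \chi(\Lambda)M_1=0,\qquad\mu(\cdot,x,x')=\Lambda^x\Lambda^{x'}M_1.\end{gathered}\tag{4}$$

At a regular prior, $M_2$ is positive semidefinite of rank $K$ and has distinct rows. So $\Delta_c\ne0$ there for some $\mathcal I$ and generic $\xi$. By Hilbert's basis theorem, finitely many charts suffice for all regular priors. Fix such a finite list, closed under relabeling signals.

### A.2 The Reports Determine the Moment

**Lemma A.1.** Let $D$ be $\mathbb C$ or $\mathbb C[\varepsilon]/(\varepsilon^2)$. Let $\beta:B\to D$ be a homomorphism with $\beta(\Delta_c)$ a unit. Then $\beta(\mu)=\sum_y\omega_y\gamma_y^{\otimes3}$, where the $\omega_y$ are units and $\gamma_y$ is the unique mass-one eigenvector of $\beta(\Lambda)$ for the $y$th root $\lambda_y$ of $\beta(\chi)$.

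*Proof.* We suppress $\beta$. The roots of $\chi$ are distinct and nonzero modulo $\varepsilon$, so they lift to $D$. By Cayley–Hamilton and the Chinese remainder theorem, $D^d$ is the direct sum of $\ker\Lambda^{d-K}$ and the modules $\ker(\Lambda-\lambda_y)$. Each of the latter is free because $D$ is local, and has rank one because $\lambda_y$ is simple modulo $\varepsilon$. Let $\gamma_y$ generate it.

By commutation, $\Lambda^x\gamma_y=c_x\gamma_y$ for some scalar $c_x$. The third identity in (4) gives $c_x\mathbf 1^\top\gamma_y=\gamma_y(x)$. Some entry of $\gamma_y$ is a unit, so its mass is a unit. Normalize the mass to one. Then $c_x=\gamma_y(x)$.

The last two identities give $M_1=\sum_y\omega_y\gamma_y$ and $\mu=\sum_y\omega_y\gamma_y^{\otimes3}$. Finally, $\prod_y\omega_y$ divides the unit $\det M_2[\mathcal I]$. ∎

For the rest of this subsection, fix a point $\beta$ with $\beta(\Delta_c)\ne0$, lying on $R$. Write $P^*=\beta(P)$, and take $\omega_y,\gamma_y,\lambda_y$ from Lemma A.1. Let $\Lambda_0$ apply $\Lambda$ in slot 0. For $a=(j,\pi)$, let $\Lambda_a$ apply $\pi\Lambda\pi^{-1}$ in slot $j$.

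By (1), $\chi(\Lambda_0)P=0$. Therefore $P^*=\sum_y\gamma_y^{(0)}\otimes P_y$ for unique tensors $P_y$. The mass of $P_y$ is $\omega_y$, so $P_y\ne0$. Call $(j,\pi)$ *matched* if every $P_y$ has the tensor factor $\pi\gamma_y$ in slot $j$. Let $J$ be the set of matched witnesses.

Each peer has at most one matched witness. Indeed, a permutation that fixes every $\gamma_y$ also fixes $M_2\xi$, whose entries are distinct. Thus
$$P^*=\sum_y\gamma_y^{(0)}\otimes\bigotimes_{(j,\pi)\in J}(\pi\gamma_y)^{(j)}\otimes\rho_y,\tag{5}$$
where $\rho_y$ has mass $\omega_y$.

**Lemma A.2.** We have $R\subseteq J$, and every witness $b$ with $\tau_bP^*=P^*$ belongs to $J$. Moreover, $\beta$ is the only point that sends $P$ to $P^*$.

*Proof.* For $a\in R$, the identity $(\Lambda_0-\Lambda_a)P=0$ holds in $(S_R/\mathfrak d)[1/\Delta_c]$, and hence at $\beta$. So $\Lambda_aP_y=\lambda_yP_y$, which means that $a$ is matched.

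Suppose that $\tau_bP^*=P^*$. Choose $(j,\pi)\in R$ at a different peer from $b$. Contract slot $j$ with a covector that is one on $\pi\gamma_y$ and zero on the other $\pi\gamma_{y'}$. This isolates the $y$th summand of $P^*$, and the result is still invariant under $\tau_b$. It has the factor $\gamma_y$ in slot 0, so it has the correspondingly relabeled factor in the slot of $b$. Hence $b\in J$.

Finally, let $\beta'$ be any point with $\beta'(P)=P^*$, lying on $R'$. By (3) and the previous paragraph, $R'\subseteq J$. Then (3) and (5) give $\beta'(\mu)=\operatorname{mar}_{R'}(P^*)=\beta(\mu)$. ∎

**Lemma A.3.** If $\tilde\beta:B\to\mathbb C[\varepsilon]/(\varepsilon^2)$ reduces to $\beta$ modulo $\varepsilon$ and $\tilde\beta(P)=P^*$, then $\tilde\beta=\beta$.

*Proof.* For each $a\notin J$, Lemma A.2 provides an entry $l_a$ of $P-\tau_aP$ that is nonzero at $P^*$. We claim that, in $B[1/\Delta_c]$,
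$$\Big(\prod_{a\notin J}l_a^2\Big)\prod_{a\in J}(\Lambda_0-\Lambda_a)\,P=0.\tag{6}$$

We check this in each scenario $R'$. If $R'$ contains some $a\notin J$, then $l_a\in\mathfrak d$. Otherwise $R'\subseteq J$. The operators commute, so we may first apply the two indexed by $R'$. In each summand of (1), they replace both copies of $h_y$ by
$$(\xi\cdot g_y-\Lambda)h_y=(\xi\cdot g_y-\Lambda)(h_y-g_y).$$
The result lies in $\mathfrak d^2$, which proves (6).

Write $\tilde\beta(\Lambda)=\Lambda+\varepsilon\Lambda'$. Apply $\tilde\beta$ to (6), cancel the nonzero scalars $l_a$, and take the coefficient of $\varepsilon$. Let $b$ index the rightmost operator. Since $(\Lambda_0-\Lambda_b)P^*=0$, we obtain
$$\prod_{a\in J\setminus\{b\}}(\Lambda_0-\Lambda_a)\,(\Lambda'_0-\Lambda'_b)P^*=0.$$
The term with $\Lambda'_b$ vanishes. Indeed, $|J|\ge2$, and each remaining factor commutes with $\Lambda'_b$ and annihilates $P^*$. By (5),
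$$\sum_y\big[(\Lambda-\lambda_y)^{|J|-1}\Lambda'\gamma_y\big]\otimes\bigotimes_{(j,\pi)\in J}\pi\gamma_y\otimes\rho_y=0 .$$

The $\gamma_y$ are independent and the $\rho_y$ are nonzero, so each bracket vanishes. Since $\lambda_y$ is simple, $\Lambda'\gamma_y$ is a multiple of $\gamma_y$. Thus $\gamma_y$ is also the mass-one eigenvector that Lemma A.1 assigns to $\tilde\beta$. The weights agree as well, because $M_1$ is a marginal of $P$. Hence $\tilde\beta(\mu)=\beta(\mu)$. ∎

### A.3 Proof of Theorem 4.2

Let $\beta$ be a point with $\beta(\Delta_c)\ne0$, and let $\mathfrak m=A\cap\ker\beta$. The algebra $B/\mathfrak mB$ is finite dimensional. By Lemma A.2, it has a single maximal ideal $\mathfrak n$. By Lemma A.3, $\mathfrak n/\mathfrak n^2=0$, so $\mathfrak n=0$. Hence $B=A+\mathfrak mB$. Nakayama's lemma, applied to the finitely generated $A$-module $B/A$, gives $s\in A\setminus\mathfrak m$ with $sB\subseteq A$.

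The set $\mathfrak c=\{s\in B:sB\subseteq A\}$ is an ideal of $B$. We have shown that it has no common zero at which $\Delta_c\ne0$. By the Nullstellensatz, there is $v\ge1$ such that $\Delta_c^v\in\mathfrak c$ for all charts in our list.

Set $\Delta=\sum_c\Delta_c^{2v}$. It is nonnegative, invariant under relabeling, and positive at regular priors. For every real polynomial $f$, we have $\Delta f\in A$, so a complex polynomial reads $\Delta f$. The real part of that polynomial also reads it. ∎

### A.4 Proof of Lemma 4.3

For each $R$, take finitely many generators of the ideal of real polynomials that vanish on $P_R$ whenever $g=h$. Let $\Pi_R$ be the sum of their squares, so that $\Pi_R(P_R)\in\mathfrak d^2$. Let $\Pi$ be $\prod_R\Pi_R$, scaled to be at most one on probability tensors. Then $\Pi$ reads $0$.

If $\Pi(P^*)=0$, then $\Pi_R(P^*)=0$ for some $R$. Put $\mu^*=\operatorname{mar}_R(P^*)$. By (3), the pair $(P^*,\mu^*)$ defines a point lying on $R$. Hence $U(P^*)=f(\mu^*)$ whenever $U$ reads $f$.

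Suppose that $\Delta(\mu^*)\ne0$. Then (5) holds. Viewed as a matrix with rows indexed by slot 0, $P^*$ therefore has rank $K\ge2$. This proves part 1.

For part 2, this rank forces the vectors $\sigma\Gamma_y$ to be independent. Contract the truthful slot $j$ with a covector dual to $\Gamma_y$. The resulting matrix has column space spanned by $\sigma\Gamma_y$. On the other hand, (5) has a matched peer other than $j$, so this column space is spanned by a subset of the $\gamma_z$. All these vectors have mass one, so $\sigma\Gamma_y=\gamma_z$ for some $z$. This matches the two families bijectively, and the slot-0 marginal matches their weights. ∎

## B PROOF OF THEOREM 5.1

Choose a compact set $\Theta^+$ of regular priors that contains a neighborhood of $\Theta$ and is closed under relabeling signals. Shrink $\eta$ so that $\varphi(\mathrm{MI})>2\eta$ on $\Theta$, and fix a sufficiently small $\eta'\in(0,1)$. We abbreviate $G(\mu(\theta))$ to $G(\theta)$. Constants in this appendix do not depend on $m$, the prior, or the strategies.

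### B.1 The Target

Let $f(z)=\frac12\big(\sqrt{(z-1)^2+\eta'^2}-\eta'\big)$. For a joint law $M$ with marginals $a,a'$, define
$$I_f(M)=\sum_{x,x'}a_xa'_{x'}\,f\!\left(\frac{M_{xx'}}{a_xa'_{x'}}\right),$$
omitting terms with a zero marginal. This lies in $[0,1]$ and is within $\eta'$ of total variation mutual information.

For $\theta\in\Theta^+$, we claim that
$$I_f(\sigma M_2\sigma^\top)\le I_f(\sigma M_2)\le I_f(M_2)-c_0\delta(\sigma)\tag{7}$$
for some $c_0>0$. The first inequality is data processing.

For the second, let $L_x=(M_2(x,x')/(a_xa'_{x'}))_{x'}$. By regularity and compactness, these vectors are bounded and uniformly separated. Replacing the signal $X$ by the report $Z$ replaces $L_X$ by $\mathbb E[L_X\mid Z]$. Since $f$ is strongly convex on bounded intervals, the loss is at least a constant times
$$\mathbb E\big\|L_X-\mathbb E[L_X\mid Z]\big\|^2=\sum_z\sum_{x<x'}\frac{a_xa_{x'}\sigma(z|x)\sigma(z|x')}{\Pr[Z=z]}\|L_x-L_{x'}\|^2 .$$
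This is at least a constant times $\kappa(\sigma)$, so Lemma 3.2 gives (7).

Choose a smooth, relabeling-invariant cutoff $\zeta(\mu)\in[0,1]$ that equals one near $\mu(\Theta^+)$. Choose it with compact support inside the region where $\Delta$ and the marginals of $M_2$ are positive. Then $\zeta I_f(M_2)/\Delta$ extends by zero to a smooth function. Approximate it by a polynomial in $C^1$ on the set of probability tensors, average over relabelings, and multiply by $\Delta$. Call the result $G$.

The difference $G-\zeta I_f(M_2)$ has arbitrarily small values and Lipschitz constant. Compare $\sigma\theta$ with $\pi\theta$, where $\pi$ is the permutation nearest to $\sigma$, and use $\zeta\le1$ and (7). For some $c>0$ and all $\theta\in\Theta^+$, we obtain
$$G(\sigma\theta)\le G(\theta)-2c\,\delta(\sigma),\qquad G(\theta)>2dc,\qquad|G(\theta)-\mathrm{MI}(\theta)|\le2\eta'.\tag{8}$$
Also, $-1<G<2$ on probability tensors.

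### B.2 The Payment Polynomial

By Theorem 4.2, some $U$ reads $G$. So does $V=U(1-\Pi)^r$. We claim that for large $r$,
$$V(P(\theta,\sigma,\nu))\le G(\theta)-c\,\delta(\sigma)\qquad\text{for all }\theta\in\Theta^+,\ \sigma,\ \nu.\tag{9}$$
The right side is positive, and $V$ lies between $0$ and $U$. So (9) holds wherever $U$ satisfies the same bound.

Let $\pi$ be nearest to $\sigma$. Apply Definition 4.1 with $g=\sigma\Gamma$, $h=\pi\Gamma$, and witnesses $(j,\pi^{-1})$ and $(k,\pi^{-1})$. This gives $U=G(\sigma\theta)+O(\delta(\sigma)^2)$. By (8), there is $\delta_0>0$ such that (9) holds for every $r$ when $\delta(\sigma)\le\delta_0$.

The remaining triples lie in the compact set where $\delta(\sigma)\ge\delta_0$ and $U\ge G(\theta)-c\delta(\sigma)$. At a zero of $\Pi$, Lemma 4.3 gives $U=0$ or $U=G(\sigma\theta)$. By (8), neither occurs in this set. So $\Pi$ is bounded away from zero there, and $V\to0$ uniformly as $r\to\infty$. This proves (9).

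The same compactness argument gives two further bounds for large $r$. First, $-1<V<2$ on all probability tensors. Second, by Lemma 4.3(1), $|V|\le\eta'$ whenever slot 0 is independent of the rest.

Extend $\varphi$ by constants to $[-1,2]$. Choose a polynomial $\psi$ within $\eta'$ of it, with $\psi'>0$ and $0<\psi<1$ on that interval. Then $W=\psi(V)$ reads $\psi(G)$. By Lemma 3.1(2), $\widehat W\in[0,1]$ for large $m$.

### B.3 Incentives

Fix two rational peers $j,k$. Let $Z'_s$ consist of $Y_s$ and the reports on task $s$ of all agents other than $0,j,k$. The adversary may correlate the $Z'_s$ across tasks. However, given all of $Z'$, the reports of $0,j,k$ are independent, with laws determined by their strategies and the labels. So Lemma 3.1(3) applies, with a channel $L$ that fills in these three reports.

*Symmetric profiles.* Suppose that all three agents use $\sigma$. Since $W$ reads $\psi(G)$, the polynomial $W\circ L$ equals $\psi(G(w',\sigma\Gamma))$, where $w'$ is the label marginal of its argument. Its U-statistic depends only on the labels, which are i.i.d. Therefore
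$$u_0=\psi(G(\sigma\theta))$$
under every attack. Taking $\sigma=I$ gives (E1), with $u^*=\psi(G(\theta))$. By (8), we also get the strict symmetric case of (E2), and $|u^*-\varphi(\mathrm{MI})|\le\eta$.

*Unilateral deviations.* Suppose that $j,k$ are truthful and agent 0 uses $\sigma$. Write $F_\sigma=W\circ L$, let $\pi$ be nearest to $\sigma$, and put $\delta=\delta(\sigma)$. By reading and relabeling invariance, $F_\pi=\psi(G(w',\Gamma))$, so $\mathbb E\widehat{F_\pi}=u^*$. Moreover, $\|F_\sigma-F_\pi\|=O(\delta)$. If $\tilde\nu$ is the empirical law of $Z'$, Lemma 3.1 gives
$$u_0-u^*=\mathbb E\,(F_\sigma-F_\pi)(\tilde\nu)+O(\delta/m).$$

By Chebyshev's inequality, the empirical label law $\tilde w$ satisfies $(\tilde w,\Gamma)\in\Theta^+$ with probability $1-O(1/m)$. On this event, (9) bounds the integrand by $-c'\delta$, where $c'=c\min\psi'$. Otherwise the integrand is $O(\delta)$. Thus
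$$u_0-u^*\le-\big(c'-O(1/m)\big)\,\delta .$$
This is strict (E2) for large $m$.

*Uninformed strategies.* Condition on all the peers' reports. The channel that fills in agent 0's report makes slot 0 independent of the rest. By Lemma 3.1, $u_0\le\psi(\eta')+O(1/m)\le\eta<u^*$. This gives (E3). ∎

## C PROOFS OF THE LOWER BOUNDS

For a label vector $\mathbf y\in[K]^m$, let $\Gamma_{\mathbf y}=\bigotimes_s\Gamma_{y_s}$ be the law of one agent's signals. At a regular prior, these tensors are positive and linearly independent.

**Lemma C.1.** Suppose that (E1) holds on a rich $\Theta$. Let a set $\mathcal A$ of at most $t$ peers submit fixed reports $z$, while all other agents draw their reports independently from $\Gamma_{\mathbf y}$. Then agent 0's expected payment is a polynomial $G_{\mathbf y}(\Gamma)$ that does not depend on $\mathcal A$ or $z$. This identity holds for all real $\Gamma$ with columns of mass one.

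*Proof.* Take $\mathcal A$ nonempty, and call the expected payment $g_{\mathbf y}(z)$. Change the adversary's response to a single signal array $x$ from $z$ to $z'$. By (E1),
$$\sum_{\mathbf y}\Pr[\mathbf y]\,\Pr[X_{\mathcal A}=x\mid\mathbf y]\,\big(g_{\mathbf y}(z)-g_{\mathbf y}(z')\big)=0 .$$
This holds for every $x$, so linear independence gives $g_{\mathbf y}(z)=g_{\mathbf y}(z')$. Averaging over $z$ shows that the common value is the payment when $\mathcal A$ is empty. These polynomial identities hold on an open set of $\Gamma$, and hence for all $\Gamma$. ∎

### C.1 Proof of Theorem 5.2

If $t=n-1$, let every peer report a constant. Agent 0 then earns the same from truth-telling as from sampling her marginal signal law. This contradicts (E3).

Now let $t=n-2$, so that $N\ge3$. Let $U(P)$ be the homogeneous polynomial of degree $m$ that gives the expected payment when the report vectors are i.i.d. from $P$. By Lemma C.1, whenever $|\mathcal A|\le N-1$, the value
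$$U\Big(\sum_y\Gamma_y^{\otimes(n-|\mathcal A|)}\otimes\nu_y\Big)$$
depends on the real tensors $\nu_y$ on $\mathcal A$ only through their masses $w_y$. The masses may be negative.

Put $P_\theta=\sum_yw_y\Gamma_y^{\otimes n}$ and $M_2=\sum_yw_y\Gamma_y\Gamma_y^\top$. Let $g(M)$ be the value of $U$ when agents 0 and 1 have joint law $M$ and the rest report a constant. Let $l$ be the differential of $U$ at $P_\theta$. For every vector $u$ of mass zero, we obtain
$$U(P_\theta)=g(M_2),\qquad l\big(\Gamma_y^{\otimes(n-|\mathcal A|)}\otimes u^{\otimes\mathcal A}\big)=0\quad(1\le|\mathcal A|\le N-1).\tag{10}$$

Write $v\odot v'=vv'^\top+v'v^\top$. Differentiate the first identity in (10) with respect to $\Gamma_y$ in direction $u$, and apply the second. When $w_y\ne0$, this gives
$$l(u\otimes\Gamma_y^{\otimes N})=dg_{M_2}(u\odot\Gamma_y).$$
Take $\Gamma_2=\Gamma_1+su$. Subtract the cases $y=2$ and $y=1$, and multiply by $s$:
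$$\begin{aligned}s^2\,dg_{M_2}(u\odot u)&=l\big((\Gamma_2-\Gamma_1)\otimes(\Gamma_2^{\otimes N}-\Gamma_1^{\otimes N})\big)\\&=-(-s)^N\,l(\Gamma_2\otimes u^{\otimes N})-s^N\,l(\Gamma_1\otimes u^{\otimes N}).\end{aligned}\tag{11}$$
For the second equality, expand the peers' slots around the vector in slot 0 and use (10).

Now set $w_2=c/s$ and $w_1=b-c/s$ with $c\ne0$, and let $s\to0$. The tensor $P_\theta$ converges, so $l$ stays bounded. Since $N\ge3$, (11) yields $dg_M(u\odot u)=0$ at
$$M=b\,\Gamma_1\Gamma_1^\top+c\,u\odot\Gamma_1+\sum_{y\ge3}w_y\Gamma_y\Gamma_y^\top .\tag{12}$$

Fix a prior in $\Theta$, let $E$ be the span of its columns, and fix a nonzero $u\in E$ of mass zero. Let the parameters of (12) vary, with the $\Gamma_y$ in $E$. Consider a point at which $u,\Gamma_1,\Gamma_3,\dots,\Gamma_K$ is a basis of $E$ and $c,w_3,\dots,w_K$ are nonzero. The derivatives there span $\Gamma_1\odot\Gamma_1$, $u\odot\Gamma_1$, $u\odot u$, and all $v\odot\Gamma_y$ with $v\in E$ and $y\ge3$. So (12) covers an open subset of $\operatorname{Sym}^2E$. Therefore $dg_M(u\odot u)=0$ for every $M\in\operatorname{Sym}^2E$.

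For the fixed prior,
$$M_2-M_1M_1^\top=\sum_yw_y(\Gamma_y-M_1)(\Gamma_y-M_1)^\top$$
is a combination of such directions. Hence $u^*=g(M_2)=g(M_1M_1^\top)$. The right side is the payment when both rational agents ignore their signals and sample from $M_1$. This contradicts (E3). ∎

### C.2 Proof of Theorem 5.3

Suppose that (E1) holds and that no profile pays agent 0 more than $u^*$. Let a set $S$ of peers use arbitrary rational strategies, let two other peers $a,b$ be adversarial, and let everyone else be truthful. We show by induction on $|S|$ that agent 0 earns $u^*$. The case $S=\emptyset$ is (E1).

Choose $j\in S$. Apply the induction hypothesis to $S\setminus\{j\}$, with adversaries $j$ and $a$. It shows that agent 0 earns $u^*$ whenever $b$ is truthful and $a$ submits a fixed report vector $z$. This attack maximizes agent 0's payment. So for every pair of signal vectors $(x_a,x_b)$ and every $z$, the response $(z,x_b)$ maximizes her conditional payment.

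Let $g_{\mathbf y}(z_a,z_b)$ be her expected payment given the labels and the pair's reports. For all $z,z',x_a,x_b$, we have
$$\sum_{\mathbf y}\Pr[\mathbf y]\,\Gamma_{\mathbf y}(x_a)\Gamma_{\mathbf y}(x_b)\big(g_{\mathbf y}(z,x_b)-g_{\mathbf y}(z',x_b)\big)=0 .$$
By linear independence in $x_a$ and positivity, $g_{\mathbf y}$ does not depend on its first argument. By symmetry, it does not depend on its second. So every attack by the pair pays $u^*$, which completes the induction.

In particular, agent 0 earns $u^*$ when all peers report constants. She then earns the same by sampling from $M_1$, which contradicts (E3). ∎

### C.3 Proof of Theorem 6.1

Suppose that $m<t$. Let $\Phi_{\mathbf y}(\Gamma,\Gamma')$ be the expected payment when agent 0 draws from $\Gamma_{\mathbf y}$ and each peer independently draws from $\Gamma'_{\mathbf y}$. This polynomial has degree at most $m$ in $\Gamma$.

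Expand each peer's law as $\Gamma_{\mathbf y}+(\Gamma'_{\mathbf y}-\Gamma_{\mathbf y})$. The difference has mass zero. By Lemma C.1, every term that contains between $1$ and $t$ differences vanishes. Hence
$$\Phi_{\mathbf y}(\Gamma,\Gamma')=G_{\mathbf y}(\Gamma)+O(\|\Gamma-\Gamma'\|^{t+1}).$$

Since $m+1\le t$, all derivatives of $G_{\mathbf y}$ of order $m+1$ vanish at $\Gamma'$. As $\Gamma'$ is arbitrary, $\deg G_{\mathbf y}\le m$. The two polynomials in $\Gamma$ now have degree at most $m$ and agree to order $t$, so they are equal.

Choose $\Gamma'$ with equal columns, and average over $\mathbf y$. We find that $u^*$ is the payment when the peers are uninformed and agent 0 samples from $M_1$. This contradicts (E3). ∎

## D PROOF OF THEOREM 6.2

The degree of $\Psi$ in each $q_y$ is at most $\ell$. Each task lies in at most $K$ windows, and each window adds $O(t)$ to the degree in its own variables $p_s$. So the degree in each $p_s$ is $O(t)$, and the mechanism is well defined when $n,m\ge Ct$.

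If agent 0 is uninformed, then $\det E_1$ has mean zero and is independent of the other factors. She therefore earns zero. Thus (E3) follows once we show that $u^*>0$.

### D.1 Exact Cancellation

Suppose that all rational peers use the same strategy. Condition on the labels and on the adversary's reports. Let $\gamma_s$ be the law of a rational peer's report on task $s$, and put $v_s=p_s-\gamma_s$.

Let $\mathcal N$ be the ideal generated by the monomials of degree $t+1$ in a single vector $v_s$. In this appendix, $\|f\|$ is the sum of the absolute coefficients of $f$ in the variables $q,v$, after deleting the monomials in $\mathcal N$. This seminorm is submultiplicative.

For a polynomial $f$ in $p$, let $\mathcal Ef$ be the conditional expectation of its estimator. A monomial in $v_s$ is estimated by averaging products of centered indicators of distinct peers. Such a product has mean zero if it includes a rational peer. The tasks are conditionally independent, so
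$$\mathcal E1=1,\qquad\mathcal E\mathcal N=0,\qquad|\mathcal Ef|\le\|f\|.\tag{13}$$

Call the labels *good* if every window contains $K$ distinct labels. This event has positive probability.

Suppose that window $s$ repeats a label. Then $\det p^{(s)}$ has no constant term in $v$, so its $(Kt+1)$st power lies in $\mathcal N$. The polynomial $T_sH$ involves derivatives of $H$ of order at most $Kt$, so it is divisible by that power. Hence so is $F_{m-K+1}$, and so is $Q$ by its definition. By (13), the conditional expected payment is zero, whatever strategy agent 0 uses.

If the labels are good, they depend only on the class. Order the columns of $\Gamma$ accordingly, and write $\gamma$ for the matrix of the peers' laws in the $K$ classes. If agent 0 uses $\sigma$, her conditional expected payment is
$$\det(\sigma\Gamma)^2\cdot\mathcal E\,\Psi(\sigma\Gamma,p).\tag{14}$$

In a symmetric profile, $q=\sigma\Gamma=\gamma$. After this substitution, every term discarded by an operator $T_s$ lies in $\mathcal N$, and so does $Q$. Thus
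$$u_0=\Pr[\text{good}]\cdot D\,h_b(D)^{m-K+1},\qquad D=\det(\sigma\Gamma)^2 .$$
This proves (E1) and $u^*>0$. Since $h_b$ is increasing, $u_0\le\det(\sigma)^2u^*$. Lemma 3.2 now gives the strict symmetric case of (E2).

### D.2 Unilateral Deviations

Let the rational peers be truthful and the labels good, so that $\gamma=\Gamma$. Below, $C_0$ denotes constants that depend only on $K$ and $\rho$.

If $f$ has degree at most $2t$ in each $q_y$, then
$$\|T_sf\|\le5^{2Kt}\|f\|.\tag{15}$$
To see this, write each coordinate of $q$ as $p+(q-p)$. The two summands have norms at most $2$ and $3$.

By (2), $|H-1|\le e^{-bt}$ on a complex polydisc around $\Gamma$ whose radius $r_0\le1$ depends only on $K$ and $\rho$. By Cauchy's estimate, the coefficient of $(q-\Gamma)^a$ in $H-1$ has modulus at most $e^{-bt}r_0^{-|a|}$.

We have $q-\Gamma=(q-p^{(s)})+v^{(s)}$. So $T_s(q-\Gamma)^a\in\mathcal N$ whenever $a$ has degree above $2t$ in some column. At most $C_0^t$ exponents remain. Using (15), we get the first bound below, and Cauchy's estimate directly gives the second:
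$$\|T_sH-1\|\le C_0^te^{-bt},\qquad\|H(p^{(s)})-1\|\le C_0^te^{-bt}.$$

Since $T_sF_{s-1}=F_{s-1}$, we have $F_s-F_{s-1}=T_s\big(F_{s-1}(T_sH-1)\big)$. Applying (15) and induction gives
$$\|F_{m-K+1}-1\|\le\varepsilon,\qquad\Big\|\prod_sH(p^{(s)})-1\Big\|\le\varepsilon,\qquad\varepsilon:=(1+C_0^te^{-bt})^m-1 .$$

We now choose the parameters, in order. Put $c=1/(2d^3)$.

1. At $q=\pi\Gamma$ with $\pi\ne I$, Cauchy's estimate puts the first factor of $Q$ within $C_0^te^{-b't}$ of $1$ in norm. Choose the constant $b'$ so that this is at most $1/4$. This fixes $\ell$ and $m$, both $O(t)$.
2. If $\varepsilon\le1$, then $\|Q\|\le C_1^t$ for a constant $C_1\ge1$ that does not depend on $b$. Set $\lambda=c/(8K\ell C_1^t)$.
3. Choose the constant $b$ so that $\varepsilon\le\lambda/4$ for all $t\ge1$.

Let $f(\sigma)=\mathcal E\Psi(\sigma\Gamma,p)$. We have $\|\Psi-1\|\le c/(4K\ell)$, and $\Psi$ has total degree at most $K\ell$ in $q$. So $f\ge1/2$, and $f$ is $(c/4)$-Lipschitz in $\|\cdot\|_1$.

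For a permutation $\pi\ne I$, we have $\mathcal EQ(\pi\Gamma,p)\ge1/2$. Therefore
$$f(\pi)\le1+\varepsilon-\lambda/2\le1-\varepsilon\le f(I).$$
For general $\sigma$, compare with the nearest permutation and use Lemma 3.2. With $\delta=\delta(\sigma)$,
$$\det(\sigma)^2f(\sigma)\le(1-c\delta)\big(f(I)+c\delta/4\big)\le(1-c\delta/2)\,f(I).$$
Substituting into (14) and averaging gives $u_0\le(1-c\delta/2)\,u^*$. This is the strict unilateral case of (E2). ∎
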